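\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{note}[theorem]{Note}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dH}{d_{\mathcal H}}
\newcommand{\hw}{\widehat\omega}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\sC}{\mathsf{C}}

\title{Shrinking a Face: A Short Proof of Quadratic Precision\\
for Piecewise Linear Approximations to Pareto Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lovison's theorem (SIAM J. Optim., 21 (2011),
pp.~463--490) that singular continuation approximates the singular set of a
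smooth mapping with quadratic precision in the Hausdorff distance. The proof
shrinks one face of a simplex towards a given point and applies Brouwer's fixed
point theorem once. It treats all codimensions together, needs no estimate on
the derivative of the interpolant, and gives an explicit constant that is sharp
up to a numerical factor. The estimate for the Pareto critical set follows by
convexity. On a whole tessellation, the same device gives a constant independent
of the shape and position of the simplexes.
\end{abstract}

\noindent\textbf{Key words.} Multiobjective optimization, singular set,
piecewise linear approximation, Hausdorff distance

\smallskip
\noindent\textbf{AMS subject classifications.} 90C29, 65D05, 58K05

\section{Introduction}

\subsection{Pareto optima and singular continuation}
When several smooth objectives $u_1,\dots,u_m$ are to be maximized on an open set
$W\subseteq\R^n$, one looks for the \emph{Pareto optima}, the points where no
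objective can be improved without worsening another. At such a point some convex
combination of the gradients vanishes. This condition defines Smale's Pareto
critical set $\theta$ \cite{Smale}, which is part of the singular set $\Sigma$
where the gradients are linearly dependent.

Lovison's \emph{singular continuation} \cite{Lovison} approximates both sets on a
tessellation. In each simplex it replaces certain minors of the Jacobian by their
affine interpolants. The common zeros of these form a polytope $\hS$, from which
a smaller set $\hth$ is cut. The main result of that paper
\cite[Theorem~15]{Lovison}\footnote{We use the numbering of the arXiv version.}
is the estimate
\begin{equation}\label{eq:goal}
  \dH(\Sigma,\hS)\le \sC\delta^2
\end{equation}
for the portions of the two sets lying in a simplex of diameter $\delta$. Our aim
is to prove it in a few lines.

\subsection{The need for an explicit constant}
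Any two nonempty subsets of the simplex satisfy \eqref{eq:goal} with
$\sC=1/\delta$, so the content of the estimate lies in what $\sC$ depends on. For
one minor, the constant in \cite{Lovison} is a bound on second derivatives divided
by a slope computed from the nodal values. Ours has this form for any number of
minors: $\sC=M/(2B)$, where $B$ measures how firmly $\hS$ crosses one face of the
simplex (Theorem~\ref{thm:main}).

Some dependence on the simplex is unavoidable, and the order $1/B$ is attained
(Example~\ref{ex:sharp}). The particular slope used in \cite{Lovison} does not
give a valid bound in general (Example~\ref{ex:hole}). Both phenomena come from
cutting the sets along the boundary of one simplex. When the sets are compared
across a tessellation, a single constant serves for all sufficiently fine meshes
(Theorem~\ref{thm:global}).

\subsection{Error estimates for implicitly defined manifolds}
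The argument in \cite{Lovison} is an induction on the number of minors. Each step
compares mixed intersections of exact and interpolated level sets, with the help
of a lemma on curved simplexes. The closest earlier work is that of Allgower and
Georg \cite{AG89}, \cite[Chapter~15]{AG90}. They estimate the error of the
interpolant and that of its derivative, the latter in terms of the thickness of
the simplexes, and compare the zero sets by Newton-type arguments. Boissonnat and
Wintraecken \cite{BW} bound the Fr\'echet distance on fine and thick
triangulations. Their proof is much longer, but it also gives an isotopy. Short
arguments are available in special cases. Recent instances are
\cite[Proposition~S3.1]{Musin}, for an isolated zero under a perturbation with
small Lipschitz constant, and \cite[Lemma~4.1]{KKG}, for two hypersurfaces of
class $C^{1,1}$.

The proof of Theorem~\ref{thm:main} has no induction, implicit function theorem,
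derivative estimate for the interpolant, or thickness condition. It combines two
classical ideas. One is to correct a point by moving it a little towards a well
placed point of a convex set, as in Robinson's error bound \cite{Robinson}. This
keeps the construction inside the simplex. The other is to find a zero of a map
that is uniformly close to the identity by Brouwer's theorem, as in
\cite[Lemma~7.23]{Rudin}. Similar combinations are familiar from proofs of
multiplier rules; see for instance \cite{Halkin}. Our contribution is to observe
that these ideas suffice for \eqref{eq:goal}.

\section{The framework}
Let $W\subseteq\R^n$ be open and $u:W\to\R^m$ smooth, with $m\le n$. The
\emph{singular set} $\Sigma$ consists of the points where $Du$ has rank less than
$m$. We take Smale's first order characterization \cite{Smale} as the definition
of $\theta$.

\begin{definition}[Pareto critical set]
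A point $x$ belongs to $\theta$ if the system
\begin{equation}\label{eq:mult}
  \lambda_1Du_1(x)+\dots+\lambda_mDu_m(x)=0,\qquad \lambda_1+\dots+\lambda_m=1
\end{equation}
has a solution with all $\lambda_j\ge0$.
\end{definition}

Put $r=n-m+1$ and let $\omega=(\omega_1,\dots,\omega_r)$ be a selection of minors
of order $m$ of $Du$.

\begin{definition}[Independent minors]
The selection is \emph{independent} on a set if, at each point of that set where
$\omega$ vanishes, all minors of order $m$ vanish.
\end{definition}

\begin{remark}
The minors suggested in \cite{Lovison} are those formed by $m$ consecutive
columns. They are independent wherever the $m-1$ columns shared by any two
successive blocks are linearly independent. Indeed, if $r>1$ and $\omega=0$, then
every block spans a hyperplane, and successive blocks span the same one. Some
condition is needed: for $u=(1+x_2)(x_1,x_3)$ both consecutive minors vanish at
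the origin, where $Du$ has rank $2$.
\end{remark}

Norms are Euclidean. For nonempty sets $X,Y$, the Hausdorff distance $\dH(X,Y)$ is
the least $\rho$ such that every point of either set has distance at most $\rho$
from the other set. Beyond calculus and elementary convexity, we use only
\emph{Brouwer's theorem} \cite{Brouwer}: a continuous map of a closed ball of
$\R^r$ into itself has a fixed point.

\section{The approximation and its precision}
Throughout this section $\Delta=\langle P_0,\dots,P_n\rangle\subset W$ is an
$n$-simplex of diameter $\delta$, and $\Sigma$, $\theta$ denote the portions of
these sets in $\Delta$. We write $\hw$ and $\widehat{Du}$ for the affine maps that
agree with $\omega$ and $Du$ at the nodes $P_i$.

\subsection{Construction on a simplex}

\subsubsection{The polytope $\hS$}
A \emph{singular vertex} is a point $Q$ in the relative interior of an
$r$-dimensional face $F$ of $\Delta$ which is the only zero of $\hw$ on $F$. The
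algorithm of \cite{Lovison} finds these points by solving one linear system per
face, and defines $\hS$ as their convex hull. We say that the nodes are in
\emph{general position} if $\hw$ has no zero on the faces of dimension less than
$r$. For $r=1$ this means $\omega(P_i)\ne0$ for all $i$.

If $Q\in F$ is a singular vertex, then $\hw$ maps $F$ bijectively onto a simplex
of $\R^r$ with the origin in its interior. The \emph{depth} of $Q$ is the largest
$\beta>0$ such that
\begin{equation}\label{eq:depth}
  \{y\in\R^r: |y|\le\beta\}\subseteq\hw(F).
\end{equation}
The ratio $B=\beta/\delta$ is a slope determined by the nodal data. For affine
$\omega$ it does not change when $\Delta$ is dilated about $Q$.

\subsubsection{The subset $\hth$}\label{sec:theta}
Suppose, as in \cite{Lovison}, that the system \eqref{eq:mult} has rank $m$. Its
least squares solution is the smooth function $\lambda(x)=\Lambda(Du(x))$, where
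\[
  \Lambda(J)=(JJ^\top+ee^\top)^{-1}e,\qquad e=(1,\dots,1)^\top .
\]
On $\Sigma$ there is a nontrivial linear relation among the gradients, and by the
rank condition its coefficients have nonzero sum. Hence $\lambda$ solves
\eqref{eq:mult} exactly there, and $\theta=\{x\in\Sigma:\lambda(x)\ge0\}$.

At a singular vertex put $\hl(Q)=\Lambda(\widehat{Du}(Q))$.\footnote{Least squares
are used because $\widehat{Du}(Q)$ need not be singular: interpolation does not
commute with taking minors.} Extend $\hl$ to $\hS$ by interpolation: for each $x$
choose a convex combination $x=\sum c_kQ_k$ of singular vertices, and set
$\hl(x)=\sum c_k\hl(Q_k)$. The estimates below hold for any such choice. Finally,
$\hth=\{x\in\hS:\hl(x)\ge0\}$.

\subsection{Convergence analysis}

\begin{theorem}[Quadratic precision on a simplex]\label{thm:main}
Let the minors be independent on $\Delta$ and the nodes in general position. Then
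\begin{equation}\label{eq:sets}
  \Sigma=\{x\in\Delta:\omega(x)=0\},\qquad \hS=\{x\in\Delta:\hw(x)=0\}.
\end{equation}
Suppose that $\hS\neq\emptyset$. Let $\beta=B\delta$ be the depth of any one
singular vertex, and let $M>0$ be a Lipschitz constant for $D\omega$ on $\Delta$.
If $\Sigma\ne\emptyset$, which is automatic when $M\delta\le2B$, then
\begin{equation}\label{eq:main}
  \dH(\Sigma,\hS)\le \sC\delta^2,\qquad \sC=\frac{M}{2B}.
\end{equation}
\end{theorem}

\begin{proof}
The first identity restates independence. For the second, let $Q$ be an extreme
point of the polytope $\{x\in\Delta:\hw(x)=0\}$, and consider the face of $\Delta$
containing $Q$ in its relative interior. On that face $\hw$ is injective, or else
$Q$ would be the midpoint of a segment of zeros. So the face has dimension at most
$r$, hence exactly $r$, and $Q$ is a singular vertex.

Now put $\varepsilon=M\delta^2/2$ and $t=\varepsilon/\beta$, so that the bound to
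be proved is $t\delta$. It is obvious if $t>1$. Assume then $t\le1$, that is,
$M\delta\le2B$. By Taylor's formula (Lemma~\ref{lem:taylor} below),
$|\omega-\hw|\le\varepsilon$ on $\Delta$. Given $x\in\Delta$, shrink the face $F$
of \eqref{eq:depth} towards $x$ by the factor $t$, setting
\[
  \varphi(y)=(1-t)\,x+t\,(\hw|_F)^{-1}(y/t),\qquad |y|\le\varepsilon .
\]
Every point $\varphi(y)$ lies in $\Delta$, within $t\delta$ of $x$. Since $\hw$ is
affine,
\[
  \hw(\varphi(y))=(1-t)\,\hw(x)+y .
\]

If $x\in\Sigma$, then $|\hw(x)|\le\varepsilon$, and $y=-(1-t)\hw(x)$ gives
$\varphi(y)\in\hS$.

If $x\in\hS$, then the continuous map
\[
  y\longmapsto y-\omega(\varphi(y))=(\hw-\omega)(\varphi(y))
\]
sends the ball $|y|\le\varepsilon$ into itself, and a fixed point $y$ gives
$\varphi(y)\in\Sigma$. In particular $\Sigma\neq\emptyset$.
\end{proof}

The interpolation bound used above is standard \cite{AG89}.

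\begin{lemma}\label{lem:taylor}
Let $f$ be a vector function whose derivative is $L$-Lipschitz on $\Delta$, and
let $x=\sum c_ix_i$ be a convex combination of points of $\Delta$. Then
$\bigl|\sum c_if(x_i)-f(x)\bigr|\le L\delta^2/2$.
\end{lemma}

\begin{proof}
Each vector $f(x_i)-f(x)-Df(x)(x_i-x)$ has norm at most $L\delta^2/2$. Average
these vectors with the weights $c_i$. The linear terms cancel.
\end{proof}

\begin{note}
Theorem~\ref{thm:main} covers every case in which the conclusions of
\cite[Theorem~15]{Lovison} can hold, apart from the trivial one of two empty sets.
Independence is equivalent to the first identity in \eqref{eq:sets}. General
position is equivalent to the second, because a face of dimension less than $r$
that meets the zero polytope contains one of its extreme points, and that point is
not a singular vertex. If exactly one set is empty, there is no finite distance to
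estimate.

The regular value and transversality assumptions of \cite{Lovison} were not used.
Moreover, if \eqref{eq:sets} is taken as the definition of the two sets, the proof
of \eqref{eq:main} applies to any map $\omega$ with Lipschitz derivative for which
a singular vertex exists.
\end{note}

We turn to the estimate for $\theta$ \cite[Theorem~18]{Lovison}. The inequalities
$\lambda_j\ge0$ contribute a second slope $b$. To define it we require a point of
$\hth$ where they hold strictly, a nondegeneracy condition not stated in
\cite{Lovison}.

\begin{theorem}[Quadratic precision for the critical set]\label{thm:theta}
Let $E\subset W$ be a compact set on which \eqref{eq:mult} has rank $m$. There are
$N,\delta_0>0$, depending only on $u$ and $E$, with the following property. Let
$\Delta\subseteq E$ and $\sC$ be as in Theorem~\ref{thm:main}, with
$\delta\le\delta_0$. If $\theta\ne\emptyset$ and $b:=\min_j\hl_j(z)/\delta>0$ for
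some $z\in\hS$, then
\[
  \dH(\theta,\hth)\le\Bigl(2\sC+\frac{3N(1+\sC)}{b}\Bigr)\delta^2 .
\]
\end{theorem}

\begin{proof}
The map $\Lambda$ is Lipschitz near the compact set $Du(E)$. So for small
$\delta$, Lemma~\ref{lem:taylor} applied to $Du$ gives $\hl-\lambda=O(\delta^2)$ at
the singular vertices. The same lemma applied to $\lambda$ extends this to $\hS$.
We can therefore choose $N$ so that $|\hl_j-\lambda_j|\le N\delta^2$ on $\hS$, and
so that $\lambda_j$ and $D\lambda_j$ are $N$-Lipschitz on $\Delta$, for all $j$.

Put $A=N(1+\sC)$ and $s=3A\delta/b$. If $s>1$, the asserted bound exceeds
$\delta$, so assume $s\le1$. Every $x\in\theta\cup\hth$ is within $\sC\delta^2$ of
a point $x'\in\hS$ with all $\lambda_j(x')\ge-A\delta^2$. For $x\in\theta$ this
follows from Theorem~\ref{thm:main}, and for $x\in\hth$ we take $x'=x$. The point
$x''=(1-s)x'+sz$ lies in $\hS$, and $\lambda_j(z)\ge b\delta-A\delta^2$. By
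Lemma~\ref{lem:taylor},
\[
  \lambda_j(x'')\ge sb\delta-A\delta^2-N\delta^2\ge A\delta^2
  \qquad\text{for all } j.
\]
Hence $x''\in\hth$. Theorem~\ref{thm:main} gives a point of $\Sigma$ within
$\sC\delta^2$ of $x''$, and by the same inequality that point is in $\theta$. Both
points are within $2\sC\delta^2+s\delta$ of $x$.
\end{proof}

\section{Examples}
In both examples $r=1$, the minor $\omega=\det Du$ has no critical points and does
not vanish at the nodes, and the simplexes have a fixed shape. Each edge meets
$\Sigma$ at most once, and transversally.

\subsection{Two functions of two variables}

\begin{example}[The order $1/B$ is attained]\label{ex:sharp}
Let $u=(x,\ y^2/2+x^2y)$, so that $\omega=y+x^2$ and $M=2$. For $0<h\le a<1$ take
\[
  P_0=(a-h,\,-a^2),\qquad P_1=(a+h,\,-a^2),\qquad P_2=(a,\,h-a^2).
\]
Then $\delta=2h$ and
\[
  \hw=h^2+2a(x-a)+(1-h)(y+a^2).
\]
The singular vertex on $P_0P_1$ has depth $2ah-h^2$, so $B=a-h/2\ge a/2$. Since
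$y+a^2\ge0$ on $\Delta$, every point of $\hS$ has $x\le a-h^2/(2a)$. On the other
hand $(a,-a^2)\in\Sigma$. Together with Theorem~\ref{thm:main} this gives
\[
  \frac{\delta^2}{16B}\le\frac{h^2}{2a}\le\dH(\Sigma,\hS)\le\frac{\delta^2}{B}.
\]
For $a=h$ the distance is at least $\delta/4$. Thus no constant depending only on
$u$ and on the shape of $\Delta$ can serve in \eqref{eq:goal}.
\end{example}

\subsection{Three functions of three variables}

\begin{example}[Slopes along edges do not suffice]\label{ex:hole}
Let $u=(x,\ y,\ z^2/2+(x^2+y^2)z)$, so that $\omega=z+x^2+y^2$, and let $0<h<1$.
As the base of $\Delta$ take an equilateral triangle of circumradius $h$ in the
plane $z=-h^2/16$, centered on the $z$-axis. Put the apex on the axis, at distance
$h$ below the base. Then $\omega$ is positive on the edges of the base and changes
sign on the other three edges, with difference quotients larger than $1/\sqrt2$.
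The triangle $\hS$ meets the axis, whereas $x^2+y^2=-z\ge h^2/16$ on $\Sigma$.
Therefore
\[
  \dH(\Sigma,\hS)\ge h/4,\qquad \delta=\sqrt3\,h .
\]
So $B$ cannot be replaced by the least difference quotient along the edges where
$\omega$ changes sign, which is the slope in \cite[(3.13)]{Lovison}.

If the apex is placed at distance $h$ above the base instead, $\omega$ is positive
at all nodes. Then $\hS$ is empty, although $\Sigma$ contains a circle.
\end{example}

\section{Refinement of a tessellation}
Let $K\subset W$ be an $n$-dimensional convex polytope, such as the convex hull of
the data points. Given a triangulation of $K$ whose simplexes have diameter at
most $\delta$, let $\hw$ be the continuous piecewise affine interpolant of
$\omega$. Write $\Sigma_K$ and $\hS_K$ for the zero sets of $\omega$ and $\hw$ in
$K$.

We call $\omega$ \emph{transversal on $K$} if, for each $z\in\Sigma_K$, the map
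$D\omega(z)$ has rank $r$ on the directions of the smallest face of $K$ containing
$z$. At interior points that face is $K$ itself, and this is the transversality
assumption of \cite{Lovison}. At boundary points the condition says that the zero
set crosses the faces of $K$ transversally. It does not involve the triangulation.

\begin{theorem}[Uniform quadratic precision]\label{thm:global}
Let $\omega$ be transversal on $K$. There are $\sC,\delta_0>0$, depending only on
$\omega$ and $K$, such that for every triangulation with $\delta\le\delta_0$, each
point of $\Sigma_K$ is within $\sC\delta^2$ of a point of $\hS_K$, and conversely.
\end{theorem}

\begin{proof}
Let $d$ be the diameter of $K$, let $M>0$ be a Lipschitz constant for $D\omega$ on
$K$, and put $\varepsilon=M\delta^2/2$. By Lemma~\ref{lem:taylor},
$|\omega-\hw|\le\varepsilon$ on $K$, so $|\omega|\le\varepsilon$ on
$\Sigma_K\cup\hS_K$.

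Fix $z\in\Sigma_K$. Transversality gives a linear right inverse $R$ of
$D\omega(z)$ and a number $\beta>0$ such that $z+Ry\in K$ for $|y|\le\beta$. Put
$t=3\varepsilon/\beta$ and suppose $t\le1$. For $x\in\Sigma_K\cup\hS_K$ set
\[
  \varphi(y)=(1-t)\,x+t\,\bigl(z+R(y/t)\bigr),\qquad |y|\le3\varepsilon .
\]
These points lie in $K$, within $td$ of $x$, and
$D\omega(z)(\varphi(y)-x)=y+t\,D\omega(z)(z-x)$. The mean value inequality for
$\omega-D\omega(z)$ gives
\[
  |\omega(\varphi(y))-\omega(x)-y|
  \le t\,\Bigl(Md\,\bigl(|x-z|+td\bigr)+\|D\omega(z)\|\,|x-z|\Bigr).
\]
There is $\eta_z\in(0,1)$, independent of the triangulation, such that the right
side is at most $t\beta/3=\varepsilon$ whenever $|x-z|<\eta_z$ and $t<\eta_z$. In
that case, both for $f=\omega$ and for $f=\hw$, the map $y\mapsto y-f(\varphi(y))$
sends the ball $|y|\le3\varepsilon$ into itself. By Brouwer's theorem, $\omega$ and
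$\hw$ each have a zero in $K$ within $td=3Md\,\delta^2/(2\beta)$ of $x$.

Finitely many of the balls $|x-z|<\eta_z$ cover $\Sigma_K$. On the rest of $K$ the
function $|\omega|$ is bounded away from zero, so for small $\delta$ these balls
also cover $\hS_K$. Take the largest of the corresponding constants and the
smallest of the thresholds for $\delta$.
\end{proof}

\section{Conclusions and limitations}
The quadratic precision of singular continuation follows from the bound
$|\omega-\hw|\le M\delta^2/2$, convexity, and one fixed point. On a single simplex
the constant is computed from the nodal values and a bound on second derivatives.
On a whole tessellation it does not depend on the mesh. In particular, the thin
simplexes produced by the iterative schemes of \cite{Lovison} do not affect the
order of approximation of the singular set in exact arithmetic.

The argument controls distances only. It does not show that the exact and
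approximate sets are homeomorphic. Within one simplex they need not be: in
Example~\ref{ex:hole}, $\Sigma$ is an annulus and $\hS$ is a triangle. For
topological guarantees on fine and thick triangulations we refer to \cite{BW}.

\end{document}
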